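# Exact Learning Rates and the Minimax Exponent of Kernel Regression with p-loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel regression with the loss $|y-f(x)|^p$, $p>1$, when the output has only a $p$-th moment and the target lies in the range of the kernel integral operator. In this setting Sheng, Yu, Ye and Han obtained the learning exponent $\min\{1/2,1/p\}/(p+1)$ for norm regularization and for coefficient regularization. We determine the exact worst-case order of the excess risk of both schemes. For $p\le2$ the exponents are $(p+2)/(p+4)$ and $2/3$ respectively, and for $p\ge2$ both are $2/(2p-1)$. We also determine the minimax exponent over all estimators. It is $2/3$ for $p\le2$ and $1/p+1/(2(p^2-p+1))$ for $p>2$, where a new two-step estimator attains it. Thus norm regularization is minimax optimal exactly when $p=2$, and coefficient regularization exactly when $p\le2$.

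**Key–Words:** Regularized regression, p-loss, sample dependent hypothesis spaces, heavy tails, minimax rates.

## 1 Introduction

For the least square loss, the learning rates of kernel regularization are well understood (see, e.g., [3, 14, 16, 18]). Much less is known for the $p$-loss, whose curvature is neither bounded above nor bounded away from zero when $p\neq2$. This paper finds the exact rates of the two standard schemes with $p$-loss and compares them with the best rate available to any estimator.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Let $\rho$ be a Borel probability distribution on $X\times\mathbb R$ with marginal $\rho_X$, and let $z=((x_i,y_i))_{i=1}^m$ be an independent sample from $\rho$. For $p>1$ put
$$\mathcal E(f)=\int|y-f(x)|^p\,d\rho,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m|y_i-f(x_i)|^p .$$
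Let $f_\rho$ minimize $\mathcal E$ over all measurable functions, and let $\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho)$ be the excess risk. Write $K_x=K(x,\cdot)$ and $f_\alpha=\sum_i\alpha_iK_{x_i}$ for $\alpha\in\mathbb R^m$. Norm regularization and coefficient regularization are the schemes
$$f_{z,\lambda}=\arg\min_{f_\alpha}\Big(\mathcal E_z(f_\alpha)+\lambda\|f_\alpha\|_K^2\Big),\tag{1}$$
$$f^*_{z,\lambda}=f_{\alpha^*},\qquad \alpha^*=\arg\min_{\alpha}\Big(\mathcal E_z(f_\alpha)+\lambda m\sum_{i=1}^m\alpha_i^2\Big).\tag{2}$$
The only condition on the output is a finite $p$-th moment. After rescaling $K$, $y$ and $\lambda$, we may assume throughout that
$$\sup_xK(x,x)\le1,\qquad |\rho|_p:=\int|y|^p\,d\rho\le1.\tag{3}$$
We set $q=\min\{1/2,1/p\}$ and write $\|\cdot\|_2$ for the norm of $L^2(\rho_X)$. The letters $c,C$ denote positive constants depending only on $p$, and the symbols $\lesssim,\gtrsim,\asymp$ hide such constants.

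Christmann and Steinwart [4] proved the consistency of (1). The quantitative estimate of Sheng, Yu, Ye and Han [15, Theorems 1 and 2] is that, with confidence $1-2\delta$, the output $f$ of either scheme satisfies
$$\mathcal E(f)^{1/p}-\mathcal E(f_\rho)^{1/p}\le \frac{C\,\delta^{-(p-1)/p}}{\lambda m^{q}}+\frac{A(\lambda)}{\delta},\tag{4}$$
where $A(\lambda)$ is the mean of a $K$-functional. They make this explicit under the condition
$$f_\rho=L_K\varphi:=\int_X\varphi(u)K_u\,d\rho_X(u),\qquad\|\varphi\|_2\le1,\tag{5}$$
in which the bound $1$ is again a normalization. Then $A(\lambda)\lesssim m^{-1/2}+\lambda^{1/p}$ [15, Theorems 3 and 4], and the best $\lambda$ gives the rate $m^{-q/(p+1)}$. We denote by $\mathcal P_p$ the class of all pairs $(K,\rho)$, on any compact metric space, that satisfy (3) and (5).

For $p=2$, the excess risk $m^{-2/3}$ under (5) is classical for bounded outputs [16], and it is known for heavy-tailed noise with bounded higher conditional moments [14]. For other losses, fast rates have been obtained under further hypotheses. Hu and Yao [8] treat the $p$-loss with bounded outputs, a noise condition and a covering number condition. Marteau-Ferey et al. [12] treat generalized self-concordant losses, which exclude $|t|^p$ for $p\ne2$. Kalogridis [9] assumes errors independent of the input and a square integrable score with bounded local increments. The sharp bounds of [6, 7] concern finite-dimensional linear classes. For $p\neq2$ we know of no earlier bound on $\mathcal P_p$ that is faster than $m^{-q}$.

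Our starting point is an oracle inequality that does not use (5). It replaces the sample error $m^{-q}/\lambda$ of (4) by $m^{-2q}/\lambda$, now measured in excess risk, and removes the factor $1/\delta$ from the approximation error. It is a heavy-tailed counterpart of the $1/(\lambda m)$ bounds of Zhang [21] and of Sridharan, Shalev-Shwartz and Srebro [17].

**Theorem 1** *Let $p>1$ and assume (3). There is a constant $c_p$ such that the following holds. Let $0<\delta<1$, $\eta=c_p\,\delta^{-(p-1)/p}m^{-q}$ and $\lambda\ge\eta$. Then, with confidence $1-\delta$,*
$$\Delta(f_{z,\lambda})+\lambda\|f_{z,\lambda}\|_K^2\le\inf_{f\in\mathcal H_K}\big(\Delta(f)+\lambda\|f\|_K^2\big)+\frac{\eta^2}{\lambda}.\tag{6}$$

The condition $\lambda\ge\eta$ holds for large $m$ whenever the right side of (4) tends to zero.

Our main results concern the following exponents.

| | $1<p\le2$ | $p\ge2$ |
|---|---|---|
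| $r_1$ (norm regularization) | $\dfrac{p+2}{p+4}$ | $\dfrac2{2p-1}$ |
| $r_2$ (coefficient regularization) | $\dfrac23$ | $\dfrac2{2p-1}$ |
| $r_3$ (minimax) | $\dfrac23$ | $\dfrac1p+\dfrac1{2(p^2-p+1)}$ |

Below, "large $m$" means $m\ge m_0(p,\delta)$ in upper bounds and $m\ge m_0(p)$ in lower bounds. The exact rate of (1) is as follows.

**Theorem 2** *Let $p>1$, $0<\delta<1$, and let $m$ be large. For $\lambda=m^{r_1-2q}$ and every $(K,\rho)\in\mathcal P_p$, with confidence $1-\delta$,*
$$\Delta(f_{z,\lambda})\le C\delta^{-2}m^{-r_1}.\tag{7}$$
*Conversely, there is $(K,\rho)\in\mathcal P_p$ for which, with probability at least $c$,*
$$\inf_{\lambda>0}\Delta(f_{z,\lambda})\ge c\,m^{-r_1}.\tag{8}$$

Scheme (2) is strictly faster when $p<2$.

**Theorem 3** *Let $p>1$, $0<\delta<1$, and let $m$ be large. For $\lambda=m^{-r_2}$ and every $(K,\rho)\in\mathcal P_p$, with confidence $1-\delta$,*
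$$\Delta(f^*_{z,\lambda})\le C\delta^{-2}m^{-r_2}.\tag{9}$$
*Conversely, there is $(K,\rho)\in\mathcal P_p$ for which, with probability at least $c$,*
$$\inf_{\lambda>0}\Delta(f^*_{z,\lambda})\ge c\,m^{-r_2}.\tag{10}$$

The infima in (8) and (10) are taken sample by sample, so no data dependent choice of $\lambda$ improves these rates.

For $p>2$ both schemes can be beaten. Put
$$d=p^2-p+1,\qquad N=m^{1/d},\qquad\gamma=\max\{3-p,0\}.$$
Let $\operatorname{clip}(u)=\max\{-1,\min\{u,1\}\}$, $\psi(u)=|u|^{p-1}\operatorname{sgn}u$, and
$$\chi(u)=\sum_{j\ge0}2^{j\gamma}\operatorname{clip}(2^{-j}u),\qquad J(f)=\sup_{\|g\|_K\le\sqrt N}\Big|\frac1m\sum_{i=1}^m\psi(y_i-f(x_i))\,\chi(g(x_i))\Big|.$$
Let $\tilde f$ be a measurably chosen minimizer of the continuous function $J$ on the compact set $\{f_\alpha:m\sum_i\alpha_i^2\le2\}$, and define
$$\hat f_z=\arg\min_{f\in\mathcal H_K}\Big(\mathcal E_z(f)+m^{-1/p}\sqrt N\,\|f-\tilde f\|_K^2\Big).\tag{11}$$
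The first step tests the optimality condition against clipped functions, which limits the effect of a single input. The second step regularizes towards the result. By the representer theorem, $\hat f_z$ is again of the form $f_\alpha$.

**Theorem 4** *Let $0<\delta<1$ and let $m$ be large. If $p>2$, then for every $(K,\rho)\in\mathcal P_p$, with confidence $1-\delta$,*
$$\Delta(\hat f_z)\le C\delta^{-2}m^{-r_3}.\tag{12}$$
*Conversely, for every $p>1$ there is a kernel $K$ with the following property. For every estimator $z\mapsto f_z$, with values in arbitrary functions on $X$, there is $\rho$ with $(K,\rho)\in\mathcal P_p$ such that, with probability at least $c$,*
$$\Delta(f_z)\ge\begin{cases}c\,m^{-r_3},&1<p\le2,\\ c\,m^{-r_3}(\log m)^{-5},&p>2.\end{cases}\tag{13}$$

We have $r_1<r_2=r_3$ for $p<2$ and $r_1=r_2<r_3$ for $p>2$. The results transfer to the error measure of (4) through
$$\frac{\min\{\Delta(f),1\}}{2p}\le\mathcal E(f)^{1/p}-\mathcal E(f_\rho)^{1/p}\le\min\Big\{\Delta(f)^{1/p},\ \frac{\Delta(f)}{p\,\mathcal E(f_\rho)^{(p-1)/p}}\Big\}.$$
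The exponents are therefore unchanged when $\mathcal E(f_\rho)$ is bounded away from zero, as it is in all our lower bounds. Without that restriction they are at least $r_i/p$, which still exceeds $q/(p+1)$. For $p=3/2$, the exponent $1/5$ of [15] is to be compared with $r_1=7/11$ and $r_2=r_3=2/3$. For $p=3$, the exponent $1/12$ is to be compared with $r_1=r_2=2/5$ and $r_3=17/42$.

The lower bounds are worst-case statements, and the kernel and distribution in them depend on $m$. For $p>2$ a logarithmic gap remains between (12) and (13), and we make no claim that $\tilde f$ can be computed efficiently.

Section 2 collects the lemmas, and Section 3 proves the four theorems.

## 2 Some lemmas

Put $\xi=y-f_\rho(x)$ and $W=1+|\xi|$. By (3) and the minimality of $f_\rho$,
$$E|\xi|^p\le1,\qquad EW^p\le2^p,\qquad E[\psi(\xi)\mid x]=0.$$
Also $\|h\|_\infty\le\|h\|_K$ for $h\in\mathcal H_K$. The symbols $\zeta,\zeta_i$ denote independent symmetric signs, and $\mathcal B_a$ is the closed ball of radius $a$ about $0$ in $\mathcal H_K$.

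The pointwise estimates in the first lemma are standard; see, e.g., [1, 6].

**Lemma 5** *For real $e$ and $u\neq0$,*
$$\frac{\psi(e)-\psi(e-u)}{u}\asymp(|e|+|u|)^{p-2}.\tag{14}$$
*For bounded measurable $h$,*
$$\Delta(f_\rho+h)\asymp E\big[h(x)^2(|\xi|+|h(x)|)^{p-2}\big],\tag{15}$$
*where the integrand is increasing in $|h(x)|$ and is $0$ when $h(x)=0$. Writing $\Delta=\Delta(f_\rho+h)$, we have for $h\in\mathcal H_K$:*

*(a) if $p\ge2$, then $\|h\|_2^p\lesssim\Delta$, and $\Delta\lesssim\|h\|_K^2$ when $\|h\|_K\le1$;*

*(b) if $p\le2$, then $\Delta\lesssim\|h\|_2^p$, and when $\|h\|_K\le3$,*
$$E[W^{p-2}h^2]\lesssim\Delta,\qquad\|h\|_2\lesssim\|h\|_K^{1-p/2}\Delta^{p/4}.$$

**Proof.** Let $D(e,u)=|e-u|^p-|e|^p+p\psi(e)u$. The quotient in (14) and $D(e,u)/u^2$ both extend to positive continuous functions on $\mathbb R^2\setminus\{0\}$ that are homogeneous of degree $p-2$. By compactness, both are comparable to $(|e|+|u|)^{p-2}$. Since $E[\psi(\xi)\mid x]=0$, we have $\Delta=ED(\xi,h(x))$, which gives (15).

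All the claims in (a) and (b) except the last follow at once from (15) and Jensen's inequality. For the last, Hölder's inequality gives
$$E|h|^p\le(E[W^{p-2}h^2])^{p/2}(EW^p)^{1-p/2}\lesssim\Delta^{p/2},$$
and $\|h\|_2^2\le\|h\|_K^{2-p}E|h|^p$. □

For a nonrandom function $g$ and a nonrandom set $\mathcal A\subset\mathcal H_K$, define
$$\Gamma(g,\mathcal A)=\sup_{h\in\mathcal A}\big|(\mathcal E-\mathcal E_z)(g+h)-(\mathcal E-\mathcal E_z)(g)\big|.$$
We use three standard facts from [10, Chapters 4 and 6], each valid in $L^s$ for $1\le s<\infty$.

- *Symmetrization.* The absolute supremum of a centered empirical process has norm at most twice that of the corresponding Rademacher process.
- *Contraction.* If the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, and $U\subset\mathbb R^m$ is bounded, then $\sup_{u\in U}|\sum\zeta_i\phi_i(u_i)|$ has norm at most twice that of $\sup_{u\in U}|\sum\zeta_iu_i|$.
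- *Khintchine–Kahane.* In a Hilbert space, $(E\|\sum\zeta_iv_i\|^s)^{1/s}\le C_s(\sum\|v_i\|^2)^{1/2}$.

**Lemma 6** *Let $\mathcal E(g)\le1$, $\mathcal A\subset\mathcal B_1$ and $V_i=1+|y_i-g(x_i)|$. For $1\le s<\infty$,*
$$\|\Gamma(g,\mathcal A)\|_{L^s}\le4p\,\Big\|\sup_{h\in\mathcal A}\Big|\frac1m\sum_i\zeta_iV_i^{p-1}h(x_i)\Big|\Big\|_{L^s}.\tag{16}$$
*There is $c_1=c_1(p)$ such that, for $0<a\le1$, with confidence $1-\delta$,*
$$\Gamma(g,\mathcal B_a)\le c_1a\,\delta^{-(p-1)/p}m^{-q}.\tag{17}$$

**Proof.** With $e_i=y_i-g(x_i)$, the functions
$$\phi_i(u)=p^{-1}\big(|e_i-\operatorname{clip}(u/V_i^{p-1})|^p-|e_i|^p\big)$$
are $1$-Lipschitz and vanish at $0$. Symmetrization and contraction give (16).

Take $s=p/(p-1)$ and $\mathcal A=\mathcal B_a$. The supremum in (16) is then $am^{-1}\|\sum\zeta_iV_i^{p-1}K_{x_i}\|_K$, whose $L^s$ norm is at most
$$Cam^{-1}\Big\|\Big(\sum_iV_i^{2p-2}\Big)^{1/2}\Big\|_{L^s}.$$
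Recall that $EV_i^p\le2^p$. If $s\ge2$, the last norm is $\lesssim m^{1/2}$ by the triangle inequality in $L^{s/2}$. If $s\le2$, it is $\lesssim m^{1/s}$, because $(\sum V_i^{2p-2})^{s/2}\le\sum V_i^p$. Markov's inequality gives (17). □

Next is a familiar localization device (see, e.g., [19]).

**Lemma 7** *Let $\Phi,\Phi_z$ be continuous convex functions on a Hilbert space, let $\hat v$ minimize $\Phi_z$, let $v_0$ be any point, and let $\varepsilon>0$. Suppose that*
$$(\Phi-\Phi_z)(v)-(\Phi-\Phi_z)(v_0)<\varepsilon\quad\text{whenever}\quad\Phi(v)\le\Phi(v_0)+\varepsilon .$$
*Then $\Phi(\hat v)\le\Phi(v_0)+\varepsilon$.*

**Proof.** Otherwise some $v$ on the segment from $v_0$ to $\hat v$ has $\Phi(v)=\Phi(v_0)+\varepsilon$. By convexity $\Phi_z(v)\le\Phi_z(v_0)$, contrary to the hypothesis. □

To handle the sample dependent space, let $S:\mathcal H_K\to L^2(\rho_X)$ be the inclusion, so that $S^*=L_K$. Give $\mathbb R^m$ the norm $\|\beta\|_z^2=\frac1m\sum\beta_i^2$. Let $S_zf=(f(x_i))_{i}$ and $\|f\|_z=\|S_zf\|_z$. For $\beta=m\alpha$ we have
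$$f_\alpha=S_z^*\beta,\qquad m\sum_i\alpha_i^2=\|\beta\|_z^2.$$
Put $T=S^*S$ and $T_z=S_z^*S_z$. In place of the Monte Carlo coefficients $\varphi(x_i)/m$ of [15] we use regularized quadrature weights, in the spirit of Bach [2].

**Lemma 8** *Assume (5) and put $t=4\delta^{-1/3}m^{-2/3}$. With confidence $1-\delta$, both of the following hold. There is $\beta^0$ such that $h_0=S_z^*\beta^0-f_\rho$ satisfies*
$$\|\beta^0\|_z^2\le2,\qquad\|h_0\|_2\le2t,\qquad\|h_0\|_z\le2t,\qquad\|h_0\|_K^2\le2t.\tag{18}$$
*For all $\beta\in\mathbb R^m$ and $\tau\ge t$,*
$$\|(T+\tau)^{-1/2}(S_z^*\beta-f_\rho)\|_K\le\sqrt{3/2}\,\|\beta\|_z+1.\tag{19}$$

**Proof.** Let $u_i=(T+t)^{-1/2}K_{x_i}$, $A_i=u_i\otimes u_i-E[u_i\otimes u_i]$ and $\Sigma=EA_i^2$. Since $\|u_i\|_K^2\le1/t$ and $E[u_i\otimes u_i]\preceq I$, we have
$$\|A_i\|\le1/t,\qquad\|\Sigma\|\le1/t,\qquad\operatorname{tr}\Sigma\le t^{-2}.$$
Expand the fourth power of $A=\frac1m\sum A_i$. Terms in which some index occurs only once have mean zero, and $|\operatorname{tr}(A_iA_jA_iA_j)|\le\operatorname{tr}(A_i^2A_j^2)$. Hence
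$$E\operatorname{tr}A^4\le m^{-3}E\operatorname{tr}A_1^4+3m^{-2}\operatorname{tr}\Sigma^2\le m^{-3}t^{-4}+3m^{-2}t^{-3}\le\delta/16.$$
So $\|A\|\le1/2$ with confidence $1-\delta$, that is,
$$\tfrac12(T+t)\preceq T_z+t\preceq\tfrac32(T+t).$$
The right inequality gives $\|(T+\tau)^{-1/2}S_z^*\|\le\sqrt{3/2}$. As $\|(T+\tau)^{-1/2}S^*\|\le1$, we obtain (19).

Let $Q=(T_z+t)^{-1}$. The left inequality gives $\|SQ^{1/2}\|\le\sqrt2$, while $\|S_zQ^{1/2}\|\le1$ and $\|Q^{1/2}\|\le t^{-1/2}$. Take $\beta^0=S_zQS^*\varphi$. Then $h_0=-tQS^*\varphi$, and these three norm bounds give (18). □

The next lemma is the reason for the rate $m^{-2/3}$ when $p<2$. A large residual lowers the curvature of the loss and raises the variance of its gradient. The lemma shows that this can happen in only a few directions.

**Lemma 9** *Let $1<p\le2$, $\tau>0$ and*
$$M=(T+\tau)^{-1}+\tau^{-2}E[W^{p-2}K_x\otimes K_x].$$
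*Then*
$$E\big[W^{2p-2}\langle K_x,M^{-1}K_x\rangle_K\big]\le C\tau.\tag{20}$$

**Proof.** The operator $M$ is positive and invertible, and $M-\tau^{-1}I$ is compact. So $M^{-1}$ has an orthonormal basis of eigenvectors $v_j$ with eigenvalues $\mu_j>0$, and
$$\langle K_x,M^{-1}K_x\rangle_K=\sum_j\mu_jv_j(x)^2,\qquad\sum_jv_j(x)^2\le1.$$
Each of the two terms of $\langle v_j,Mv_j\rangle_K$ is at most $1/\mu_j$. By the Cauchy–Schwarz inequality, $\langle v_j,(T+\tau)v_j\rangle_K\langle v_j,(T+\tau)^{-1}v_j\rangle_K\ge1$. Therefore
$$\mu_j\le\|v_j\|_2^2+\tau,\qquad\mu_jE[W^{p-2}v_j^2]\le\tau^2.$$

Fix $\sigma\ge1$ and put $s=\tau\sigma^{1-p/2}\ge\tau$. The second inequality gives
$$\mu_jE[v_j^2;\,W\le\sigma]\le s^2.\tag{21}$$
If $\mu_j>2s$, then $\|v_j\|_2^2>s$ and $E[v_j^2;W\le\sigma]<s/2$, so $E[v_j^2;W>\sigma]>s/2$. There are thus at most $2P(W>\sigma)/s$ such indices. Using (21) for these indices and $\mu_j\le2s$ for the others, we get
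$$\sum_j\mu_jE[v_j^2;\,\sigma/2<W\le\sigma]\le2sP(W>\sigma)+2sP(\sigma/2<W\le\sigma)=2sP(W>\sigma/2).$$
Multiply by $\sigma^{2p-2}$ and sum over $\sigma=1,2,4,\dots$. Since $3p/2-1\le p$, the left side of (20) is at most
$$2\tau\sum_\sigma\sigma^{3p/2-1}P(W>\sigma/2)\lesssim\tau EW^p\lesssim\tau.\qquad\square$$

We now analyse the first step of (11). Minimizing a supremum over test functions is a known approach to conditional moment equations (see [5]). The feature needed here is the clipping at all dyadic scales.

**Lemma 10** *Let $p>2$, $(K,\rho)\in\mathcal P_p$, and let $m$ be large. With confidence $1-3\delta$,*
$$\|\tilde f-f_\rho\|_K\le C(\delta N)^{-1/2}.\tag{22}$$

**Proof.** Since $(p-1)(p-2)>0$, we have $\gamma<2/p<1$. The function $\chi$ is odd and increasing, $|\chi(u)|\lesssim|u|$, and $\chi(u)\ge u^\gamma/2$ for $u\ge1$.

*Step 1: $J(f_\rho)$ is small.* For $a>0$ let
$$J_a=\sup_{g\in\mathcal B_a}\Big|\frac1m\sum_i\psi(\xi_i)\operatorname{clip}(g(x_i))\Big|.$$
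The summands are centered. Symmetrize, and split the sum according to whether $|\xi_i|>\sigma$. We have
$$E[|\psi(\xi)|;|\xi|>\sigma]\le1/\sigma,\qquad E[\psi(\xi)^2;|\xi|\le\sigma]\le\sigma^{p-2}.$$
Using $|\operatorname{clip}|\le1$ on the first part and contraction on the second gives
$$EJ_a\le2/\sigma+4a\sigma^{p/2-1}m^{-1/2}.$$
The choice $\sigma=(m/a^2)^{1/p}$ yields $EJ_a\le6(a^2/m)^{1/p}$. Hence
$$EJ(f_\rho)\le\sum_{j\ge0}2^{j\gamma}EJ_{2^{-j}\sqrt N}\lesssim(N/m)^{1/p}=N^{1-p}.$$
With confidence $1-3\delta$ we therefore have (18), $J(f_\rho)\lesssim N^{1-p}/\delta$, and $\frac1m\sum W_i^p\le2^p/\delta$. We work on this event.

*Step 2: $J(\tilde f)$ is small.* By (18), $f_\rho+h_0$ is admissible in the definition of $\tilde f$, and $\|h_0\|_K\le1$ for large $m$. By (14), Hölder's inequality and (18),
$$\begin{aligned}J(f_\rho+h_0)-J(f_\rho)&\lesssim\frac{\sqrt N}m\sum_iW_i^{p-2}|h_0(x_i)|\\&\lesssim\frac{\sqrt N}\delta\big(\|h_0\|_z^2\|h_0\|_K^{p-2}\big)^{1/p}\lesssim\frac{\sqrt N}\delta\,t^{(p+2)/(2p)}.\end{aligned}$$
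This is $o(N^{1-p})$ for fixed $\delta$, because $t=4\delta^{-1/3}N^{-2d/3}$ and
$$\frac{d(p+2)}{3p}-\Big(p-\frac12\Big)=\frac{2p^2(p-2)+p+4}{6p}>0.$$
So $J(\tilde f)+J(f_\rho)\lesssim N^{1-p}/\delta\le(\delta N)^{1-p}$ for large $m$.

*Step 3: conclusion.* Let $h=\tilde f-f_\rho$, which we may assume is nonzero, and put $u=\|h\|_K/\sqrt N$. Testing with $g=h/u$ gives
$$\frac1m\sum_i\big[\psi(\xi_i)-\psi(\xi_i-h(x_i))\big]\chi(h(x_i)/u)\lesssim(\delta N)^{1-p}.$$
All the summands are nonnegative. Put $s=p-1+\gamma\ge2$. By (14), a summand with $|h(x_i)|\ge u$ is $\gtrsim u^{-\gamma}|h(x_i)|^s$. Thus
$$\|h\|_z^s\le\frac1m\sum_i|h(x_i)|^s\lesssim u^s+u^\gamma(\delta N)^{1-p},$$
and so $\|h\|_z\lesssim u+(\delta N)^{-1}$.

Finally, $h-h_0=S_z^*\beta$ with $\|\beta\|_z\le2\sqrt2$, whence $\|h-h_0\|_K^2\le2\sqrt2\,\|h-h_0\|_z$. Together with (18) and $t\lesssim(\delta N)^{-1}$, this gives
$$\|h\|_K^2\lesssim\|h\|_z+t\lesssim\|h\|_KN^{-1/2}+(\delta N)^{-1},$$
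which implies (22). □

The lower bound for $p>2$ uses two priors with matching moments, a method from the estimation of nonsmooth functionals [11, 20]. The following explicit pair suffices.

**Lemma 11** *Let $0<\nu<1$ and let $L\ge1$ be an integer. There are random variables $U_0,U_1$ with values in $[0,1]$ such that $EU_0^\ell=EU_1^\ell$ for all integers $0\le\ell<L$, and $EU_1^\nu-EU_0^\nu\ge c_\nu L^{-5/2}$.*

**Proof.** Let $I+L$ be binomial with parameters $2L$ and $1/2$. Then
$$E[(-1)^I\cos(Iu)]=\sin^{2L}(u/2).$$
This vanishes to order $2L$ at $0$, so $E[(-1)^II^{2\ell}]=0$ for $0\le\ell<L$. In particular, both parities of $I$ have probability $1/2$. Let $U_0$ and $U_1$ have the law of $I^2/L^2$ given that $I$ is even and odd, respectively. Their moments of order less than $L$ agree.

Since $|I|^{2\nu}=c'_\nu\int_0^\infty(1-\cos Iu)u^{-1-2\nu}du$ with $c_\nu'>0$,
$$EU_1^\nu-EU_0^\nu=2c'_\nu L^{-2\nu}\int_0^\infty\sin^{2L}(u/2)\,u^{-1-2\nu}\,du.$$
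The interval $|u-\pi|\le L^{-1/2}$ contributes at least a constant times $L^{-1/2}$ to the integral. □

## 3 Proof of the Results

In the upper bounds we intersect at most four events of probability at least $1-\delta$. Replacing $\delta$ by $\delta/4$ then gives the stated confidence.

**Proof of (6).** Let
$$\Phi(f)=\Delta(f)+\lambda\|f\|_K^2,\qquad\Phi_z(f)=\mathcal E_z(f)+\lambda\|f\|_K^2.$$
By the representer theorem, $f_{z,\lambda}$ minimizes $\Phi_z$ on all of $\mathcal H_K$. The minimizer $f_\lambda$ of $\Phi$ on $\mathcal H_K$ is nonrandom. It satisfies $\mathcal E(f_\lambda)\le\mathcal E(0)\le1$ and $\Phi(f)-\Phi(f_\lambda)\ge\lambda\|f-f_\lambda\|_K^2$.

Take $c_p=2c_1$, $a=\eta/\lambda\le1$ and $\varepsilon=\lambda a^2=\eta^2/\lambda$. The set $\{\Phi\le\Phi(f_\lambda)+\varepsilon\}$ lies in $f_\lambda+\mathcal B_a$. By (17), $\Gamma(f_\lambda,\mathcal B_a)\le a\eta/2<\varepsilon$ with confidence $1-\delta$. Lemma 7 gives (6). □

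**Proof of (7).** Since $r_1>q$, we have $\lambda\ge\eta$ for large $m$. Put $h=f_{z,\lambda}-f_\rho$ and $\Psi=\Delta(f_{z,\lambda})+\lambda\|h\|_K^2$. By (5), $|\langle f_\rho,h\rangle_K|\le\|h\|_2$. Taking $f=f_\rho$ in (6) therefore gives
$$\Psi\le2\lambda\|h\|_2+\eta^2/\lambda.\tag{23}$$
In particular $\|h\|_K^2\le2\|h\|_K+1$, so $\|h\|_K\le3$.

If $p\ge2$, Lemma 5(a) gives $\|h\|_2\lesssim\Psi^{1/p}$, and (23) yields
$$\Psi\lesssim\lambda^{p/(p-1)}+\eta^2/\lambda.$$
If $p\le2$, Lemma 5(b) gives $\|h\|_2\lesssim\lambda^{p/4-1/2}\Psi^{1/2}$, and (23) yields
$$\Psi\lesssim\lambda^{1+p/2}+\eta^2/\lambda.$$
With $\lambda=m^{r_1-2q}$, the first term equals $m^{-r_1}$ in both cases, and the second is $\lesssim\delta^{-2}m^{-r_1}$. □

**Proof of (9).** Put $\tau=m^{-1/3}$ and $R=C_0/\delta$, where $C_0=C_0(p)\ge1$ is chosen at the end. The other constants in this proof do not depend on $C_0$. Consider the nonrandom convex set
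$$\mathcal A=\big\{h\in\mathcal H_K:\ \Delta(f_\rho+h)\le2R^2\lambda,\ \ \|(T+\tau)^{-1/2}h\|_K\le3R\big\},$$
which contains $0$. For $h\in\mathcal A$, the Cauchy–Schwarz inequality gives $\|h\|_K^2\le3R(\|h\|_2^2+\tau\|h\|_K^2)^{1/2}$, and so
$$\|h\|_K^2\le6R\|h\|_2+9R^2\tau.\tag{24}$$
We claim that, for large $m$, with confidence $1-\delta$,
$$\Gamma(f_\rho,\mathcal A)\le CR\lambda/\delta.\tag{25}$$

Suppose $p\ge2$. Then $\tau\le\lambda^{1/p}$, so Lemma 5(a) and (24) give $\mathcal A\subset\mathcal B_a$ with $a=CR\lambda^{1/(2p)}$. For large $m$ we have $a\le1$. Since $\lambda^{1/(2p)}m^{-1/p}=\lambda$, (25) follows from (17).

Suppose $p<2$, so that $\lambda=\tau^2$. If $\mathcal A\not\subset\mathcal B_1$, then by convexity $\mathcal A$ contains some $h$ with $\|h\|_K=1$. Lemma 5(b) gives $\|h\|_2\lesssim(R^2\lambda)^{p/4}$, which contradicts (24) for large $m$. Hence $\mathcal A\subset\mathcal B_1$. By Lemma 5(b) again, $\langle h,Mh\rangle_K\lesssim R^2$ on $\mathcal A$, with $M$ as in Lemma 9. We bound the Rademacher average in (16) by that of this ellipsoid, as in [13]. With (20) this gives
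$$E\Gamma(f_\rho,\mathcal A)\lesssim R\Big(E\Big\|\frac1m\sum_i\zeta_iW_i^{p-1}M^{-1/2}K_{x_i}\Big\|_K^2\Big)^{1/2}\lesssim R\sqrt{\tau/m}=R\lambda.$$
Markov's inequality proves (25).

Now work on the event where (18), (19) and (25) hold, with $m$ so large that $t\le\tau\le1/2$. Define
$$\Phi(\beta)=\Delta(S_z^*\beta)+\lambda\|\beta\|_z^2,\qquad\Phi_z(\beta)=\mathcal E_z(S_z^*\beta)+\lambda\|\beta\|_z^2.$$
By Lemma 5, (18) and $r_2\le2/3$, we have $\Phi(\beta^0)\lesssim t+\lambda\lesssim\lambda/\delta$. Choose $C_0$ so large that
$$\Phi(\beta^0)\le R^2\lambda,\qquad2\Gamma(f_\rho,\mathcal A)<R^2\lambda.$$
If $\Phi(\beta)\le2R^2\lambda$, then $\|\beta\|_z\le\sqrt2R$, and (19) shows that $S_z^*\beta-f_\rho\in\mathcal A$. This applies in particular to $\beta^0$. Lemma 7, with $v_0=\beta^0$ and $\varepsilon=R^2\lambda$, now gives $\Delta(f^*_{z,\lambda})\le2R^2\lambda$. □

**Proof of (12).** Put $\lambda=m^{-1/p}\sqrt N$ and $a=C_0/(\delta\sqrt N)$. Take $C_0>3c_1$ so large that (22) implies $\|\tilde f-f_\rho\|_K\le a$. For large $m$ we have $3a\le1$, and (17) gives, with confidence $1-\delta$,
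$$\Gamma(f_\rho,\mathcal B_{3a})\le3c_1am^{-1/p}/\delta<\lambda a^2.$$
Assume this and (22). Let $\Phi(f)=\Delta(f)+\lambda\|f-\tilde f\|_K^2$, and let $\Phi_z$ be the objective in (11). Then $\Phi(f_\rho)\le\lambda a^2$, and $\Phi(f)\le2\lambda a^2$ implies $\|f-f_\rho\|_K\le3a$. Lemma 7, with $v_0=f_\rho$ and $\varepsilon=\lambda a^2$, gives
$$\Delta(\hat f_z)\le2\lambda a^2=2C_0^2\delta^{-2}m^{-1/p}N^{-1/2}=2C_0^2\delta^{-2}m^{-r_3}.\qquad\square$$

In the lower bounds, $X$ is a finite subset of a Euclidean unit ball, $K(x,x')=\langle x,x'\rangle$, and the $e_j$ are orthonormal. It is enough to construct examples with $|\rho|_p\le C$ and $\|\varphi\|_2\le C$. Indeed, replacing $y$ by $cy$ and $\lambda$ by $c^{p-2}\lambda$ multiplies $f_\rho$, $\varphi$ and the solutions of (1) and (2) by $c$, and multiplies all risks by $c^p$. We also use the fact that a random variable $V\in[0,1]$ with $EV\ge c$ satisfies $P(V\ge c/2)\ge c/2$.

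**Proof of (8) and (10) for $p\ge2$.** Put $a=m^{-1/(p(2p-1))}$ and $X=\{a,1\}\subset\mathbb R$. Let $(x,y)=(a,a^2)$ with probability $1-1/m$, and $(x,y)=(1,\,a+m^{1/p}\zeta)$ with probability $1/m$. Then $|\rho|_p\le2^p$ and $f_\rho(x)=ax$. Moreover $f_\rho=L_K\varphi$ with $\varphi(a)=(1-1/m)^{-1}$ and $\varphi(1)=0$.

With probability at least $1/(2e)$, exactly one input equals $1$ and its sign is negative. For any $\lambda>0$, either scheme returns $x\mapsto\hat\theta x$, where $\hat\theta$ minimizes $\mathcal E_z(\theta x)+\lambda'\theta^2$ for some $\lambda'>0$. On the above event, the derivative of $\mathcal E_z(\theta x)$ at $\theta=a/2$ is
$$\frac pm\Big[(m^{1/p}-a/2)^{p-1}-(m-1)a(a^2/2)^{p-1}\Big]\ge p2^{1-p}\big(m^{-1/p}-a^{2p-1}\big)=0.$$
Hence $\hat\theta\le a/2$ for every $\lambda$. The point $x=a$ alone contributes at least $\frac12(a^2/2)^p\asymp m^{-2/(2p-1)}$ to the excess risk. □

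**Proof of (8) for $p<2$.** Put
$$N=\lceil m^{2/(p+4)}\rceil,\qquad w=\tfrac12N^{-p/2},\qquad\sigma=\sqrt N,$$
so that $w\sigma^p=1/2$ and $w\sigma^{p-2}=1/(2N)$. Define $\rho$ on $X=\{0,e_0,\dots,e_N\}$ as follows.

- The point $e_0$ has mass $w$, and there $y=\sqrt w+\sigma\zeta$.
- Each $e_j$ with $j\ge1$ has mass $1/(2N)$, and there $y=\zeta$.
- The remaining mass is at $0$, and there $y=0$.

Then $|\rho|_p\le C$, and $f_\rho=L_K\varphi$ with $\varphi=w^{-1/2}\mathbf 1_{\{e_0\}}$.

Let $n_j$ be the number of inputs equal to $e_j$, and $s_j$ the sum of their signs. Since $N^2=o(m)$, Chebyshev's inequality shows that, with probability tending to one, $n_0\le2mw$ and $m/(4N)\le n_j\le m/N$ for all $j\ge1$. Given the inputs, the $s_j$ are independent and $P(s_0\le0)\ge1/2$. By the Paley–Zygmund inequality, $P(|s_j|\ge\sqrt{n_j}/2)\ge3/16$. So, with probability at least $c$, the bounds on the $n_j$ hold, $s_0\le0$, and at least $cN$ indices $j\ge1$ satisfy $|s_j|\ge\sqrt{n_j}/2$. Fix such a sample.

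The values $\theta_j=f_{z,\lambda}(e_j)$ solve
$$\frac pm\sum_{i:\,x_i=e_j}\psi(y_i-\theta_j)=2\lambda\theta_j.\tag{26}$$
Suppose $\lambda\le1/N$. By (14) and (26), $|s_j|\lesssim(n_j+m\lambda)|\theta_j|$ for $j\ge1$. Thus $|\theta_j|\gtrsim\sqrt{N/m}$ for at least $cN$ indices, and (15) gives $\Delta(f_{z,\lambda})\gtrsim N/m$.

Suppose $\lambda>1/N$, and put $h=\theta_0-\sqrt w$. Either $|h|\ge\sqrt w/2$, or $\theta_0\ge\sqrt w/2$ and (14) and (26) give
$$\frac{\sqrt w}N\le2\lambda\theta_0\le\frac pm\sigma^{p-1}s_0+C\frac{n_0}m\sigma^{p-2}|h|\le\frac{C|h|}N.$$
In both cases $|h|\gtrsim\sqrt w$. By (15), $\Delta(f_{z,\lambda})\gtrsim w^2\sigma^{p-2}\asymp N^{-1-p/2}$.

Both $N/m$ and $N^{-1-p/2}$ have order $m^{-(p+2)/(p+4)}$. □

**Proof of (13) for $p\le2$ and of (10) for $p<2$.** We use Assouad's hypercube argument. Put $N=\lceil m^{1/3}\rceil$ and let $\rho_X$ be uniform on $X=\{e_1,\dots,e_N\}$. For $\omega\in\{-1,1\}^N$, let $y$ be normal with mean $\omega_j/N$ and variance $1$ at $e_j$. Then $|\rho|_p\le C$, and $f_\rho=L_K\varphi$ with $\varphi(e_j)=\omega_j$.

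Draw $\omega$ uniformly. At least half of the points $e_j$ occur at most $2m/N\le2N^2$ times in the sample. Given the inputs, any guess of $\omega_j$ at such a point is wrong with probability at least $P(\mathcal N(0,1)>\sqrt2)$. So for any rule of guessing there is an $\omega$ under which, with probability at least $c$, at least $cN$ guesses are wrong. By (15), any $f$ with $\omega_jf(e_j)\le0$ for $cN$ indices has $\Delta(f)\gtrsim N^{-2}\asymp m^{-2/3}$. Guessing by the sign of $f_z(e_j)$ proves (13).

Scheme (2) decouples over the points $e_j$. For every $\lambda>0$, the sign of $f^*_{z,\lambda}(e_j)$ is that of $\sum_{i:x_i=e_j}\psi(y_i)$, with an empty sum equal to $0$. The guesses therefore do not depend on $\lambda$, and (10) follows. □

**Proof of (13) for $p>2$.** Put
$$N=\lceil m^{1/d}\rceil,\quad L=\lceil\log m\rceil,\quad\nu=\frac1{p-1},\quad\kappa=\frac Nm,\quad B=\kappa^{-1/p},$$
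$$w=m^{-1/2}N^{p/4},\qquad\sigma=w^{-1/p},\qquad v=\frac1{10mw}.$$
Then $\kappa,w,v\to0$, and
$$\vartheta:=B\kappa^\nu\asymp N^{-1},\qquad w\sigma^{p-2}=m^{-1/p}\sqrt N.\tag{27}$$
Let $x_*=N^{-1/2}\sum_{j=1}^Ne_j$ and $X=\{0,e_1,\dots,e_N,x_*\}$. Give mass $1/(2N)$ to each $e_j$ and mass $w$ to $x_*$. The remaining mass is at $0$, where $y=0$.

*The distributions.* Let $u\in[0,1]^N$. At $e_j$, let $y=B$ with probability $\kappa u_j$, and $y=0$ otherwise. The conditional $p$-risk at $e_j$ is minimized by
$$\theta_j=\frac{B(\kappa u_j)^\nu}{(\kappa u_j)^\nu+(1-\kappa u_j)^\nu}=\vartheta\big(u_j^\nu+O(\kappa^\nu)\big).\tag{28}$$
Put $\theta_*=N^{-1/2}\sum_j\theta_j$, so that $0\le\theta_*\lesssim N^{-1/2}$. At $x_*$, let $y$ take each of the values $\pm\sigma$ with probability $(1-v)/2$, and a value $b=b(u)$ with probability $v$. Here $b$ is defined by
$$v\,\psi(b-\theta_*)=\frac{1-v}2\big[\psi(\sigma+\theta_*)-\psi(\sigma-\theta_*)\big].$$
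This equation says that $\theta_*$ minimizes the conditional risk at $x_*$. Thus $f_\rho(x)=\sum_j\theta_j\langle e_j,x\rangle$ on all of $X$. Hence $f_\rho=L_K\varphi$, where $\varphi(e_j)=2N\theta_j=O(1)$ and $\varphi=0$ elsewhere.

By (14) and (27),
$$|b-\theta_*|^{p-1}\lesssim mw\sigma^{p-2}N^{-1/2}=m^{1-1/p},$$
so $|b|^p\lesssim m$. Consequently $|\rho|_p\le\kappa B^p+w\sigma^p+wv|b|^p\le C$.

*Two mixtures are close.* For $k=0,1$, let the $u_j$ be independent copies of $U_k$ from Lemma 11, and let $P_k$ be the resulting law of the sample. Replacing the conditional law at $x_*$ by that of $\sigma\zeta$ changes each $P_k$ by at most $mwv=1/10$ in total variation.

After this replacement, condition on the inputs, whose law does not depend on $u$. The blocks of outputs at distinct points are independent. If $e_j$ occurs $n_j$ times, its block has law
$$E\big(\mathbf d_0+\kappa U_k(\mathbf d_B-\mathbf d_0)\big)^{\otimes n_j},$$
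where $\mathbf d_y$ is the point mass at $y$. On expanding the product, the terms of degree less than $L$ in $U_k$ agree for $k=0,1$. The two laws of the block are therefore at distance at most $\sum_{\ell\ge L}\binom{n_j}\ell(2\kappa)^\ell$. Since $E\binom{n_j}\ell\le(m/(2N))^\ell/\ell!$, for large $m$ we obtain
$$\operatorname{TV}(P_0,P_1)\le\frac15+N\sum_{\ell\ge L}\frac1{\ell!}\le\frac14.\tag{29}$$

*The targets are separated.* Let $\bar\theta_k=\sqrt N\,\vartheta\,EU_k^\nu$. By Lemma 11 and (27),
$$G:=\bar\theta_1-\bar\theta_0\gtrsim N^{-1/2}L^{-5/2}.$$
Both $N^{-1/2}$ and $\kappa^\nu$ are $o(L^{-5/2})$. So (28) and Chebyshev's inequality show that, under prior $k$, $|\theta_*-\bar\theta_k|\le G/4$ with probability tending to one.

Given an estimator, guess $k$ by choosing the $\bar\theta_k$ nearer to $f_z(x_*)$. By (29), this test errs with probability at least $3/8$ under one of the priors. For large $m$ there is thus a fixed $u$ under which $|f_z(x_*)-\theta_*|\ge G/4$ with probability at least $1/3$. At $x_*$ we have $|\xi|\ge\sigma/2$ with conditional probability at least $1-v$. Therefore, by (15) and (27), on that event
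$$\Delta(f_z)\gtrsim w\sigma^{p-2}G^2\gtrsim m^{-1/p}N^{-1/2}L^{-5}\asymp m^{-r_3}(\log m)^{-5}.\qquad\square$$

## References

[1] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2019

[2] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, *J. Mach. Learn. Res.*, vol. 18, 2017

[3] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, vol. 7, 2007, pp. 331-368

[4] A. Christmann, I. Steinwart, Consistency and robustness of kernel-based regression in convex risk minimization, *Bernoulli*, vol. 13, 2007, pp. 799-819

[5] N. Dikkala, G. Lewis, L. Mackey, V. Syrgkanis, Minimax estimation of conditional moment models, arXiv:2006.07201, 2020

[6] A. El Hanchi, M. A. Erdogdu, Optimal excess risk bounds for empirical risk minimization on $p$-norm linear regression, arXiv:2310.12437, 2023

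[7] A. El Hanchi, C. J. Maddison, M. A. Erdogdu, Minimax linear regression under the quantile risk, arXiv:2406.12145, 2024

[8] T. Hu, Y. Yao, Learning rates of regression with $q$-norm loss and threshold, arXiv:1701.01956, 2017

[9] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence, arXiv:2606.22993, 2026

[10] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, Berlin, 1991

[11] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, vol. 113, 1999, pp. 221-253

[12] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi, Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance, *Proc. Conference on Learning Theory*, 2019

[13] S. Mendelson, Geometric parameters of kernel machines, *Proc. Conference on Computational Learning Theory*, 2002

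[14] M. Mollenhauer, N. Mücke, D. Meunier, A. Gretton, Regularized least squares learning with heavy-tailed noise is minimax optimal, arXiv:2505.14214, 2025

[15] B. H. Sheng, W. K. Yu, P. X. Ye, Y. J. Han, *Learning Rates of Regularized Regression with p-loss*

[16] S. Smale, D. X. Zhou, Learning theory estimates via integral operators and their approximations, *Constr. Approx.*, vol. 26, 2007, pp. 153-172

[17] K. Sridharan, S. Shalev-Shwartz, N. Srebro, Fast rates for regularized objectives, *Advances in Neural Information Processing Systems*, vol. 21, 2008

[18] H. W. Sun, Q. Wu, Least square regression with indefinite kernels and coefficient regularization, *Appl. Comput. Harmon. Anal.*, vol. 30, 2011, pp. 96-109

[19] S. van de Geer, High-dimensional generalized linear models and the lasso, *Ann. Statist.*, vol. 36, 2008, pp. 614-645

[20] Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory*, vol. 62, 2016, pp. 3702-3720

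[21] T. Zhang, Leave-one-out bounds for kernel methods, *Neural Comput.*, vol. 15, 2003, pp. 1397-1437
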